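# Answering Path Queries under Existential Rules When a Rewriting Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query rewriting is one of the two main sources of decidability for conjunctive queries under existential rules. Its classical form fails for path queries, which are undecidable under first-order rewritable rules. In this paper, we give a rewriting-based criterion that applies to them. A single algorithm decides the certain answers to unions of conjunctive two-way regular path queries (UCRPQs) under arbitrary, even disjunctive, existential rules, provided that the query has a UCRPQ rewriting that is correct on all instances over the full vocabulary. The rewriting is not part of the input. The same holds for every target language with effective translations into both Datalog and guarded second-order logic. The algorithm cannot work by finding the rewriting: we show that UCRPQ rewritings are not computable when they exist, and that their size has no computable bound. Finally, neither translation suffices alone. Query answering is undecidable if the promised rewriting is a linear context-free path query, and also if it is a monadic second-order sentence.

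## 1 Introduction

In ontology-mediated query answering, one asks for the answers that follow from a database and an ontology. When the ontology consists of existential rules, the problem is undecidable. For conjunctive queries (CQs), two general conditions restore decidability. The first asks for a universal model of finite width. The second asks that the query can be rewritten into a union of CQs (UCQ) to be evaluated on the data alone. Rulesets for which every CQ has such a rewriting are called *fus* (Baget et al., 2011).

Only the first condition carries over to conjunctive regular path queries (CRPQs). Baget et al. (2026) determine the complexity of these queries under linear and guarded rules, and decidability extends to universal models of finite clique-width (Feller et al., 2023). Under fus rulesets, however, even a single path atom is undecidable (Ostropolski-Nalewaja and Rudolph, 2024). Baget et al. (2026) close by pointing out how little is known on the rewriting side.

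For a path query, the natural target of a rewriting is again a path query. This is also what one needs in order to use a graph database system (Löhnert et al., 2025; Carral et al., 2026). So the question is whether the *existence* of such a rewriting guarantees decidability. For UCQs it does, because the rewriting can be computed. For Datalog it does not (Carral et al., 2024).

**Example 1 (Running example).** Every user has a mentor, and every user has sent a message to every user:

- $(\rho_1)$ $\mathsf{user}(x)\to\exists y\ \mathsf{mentor}(x,y)\wedge\mathsf{user}(y)$
- $(\rho_2)$ $\mathsf{user}(x)\wedge\mathsf{user}(y)\to\exists m\ \mathsf{from}(m,x)\wedge\mathsf{to}(m,y)$

The query $q$ asks for a message whose senders, or whose recipients, include both ends of a chain of mentors:
$$q=\bigvee_{r\in\{\mathsf{from},\mathsf{to}\}}\exists m,x,x'\ \ r(m,x)\wedge r(m,x')\wedge\mathsf{mentor}^+(x,x').$$
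We will see that $Q=q\vee\exists x\,(\mathsf{user}(x)\wedge\mathsf{mentor}^+(x,x))$ is a rewriting. No UCQ is equivalent to $Q$, since the cycle can be arbitrarily long. The instance $\{\mathsf{user}(a)\}$ does not entail $q$, but all its countermodels have infinite clique-width. Neither classical condition applies.

**Contributions.** We call a query language *certified* if it comes with effective translations into both Datalog and guarded second-order logic (GSO). UCRPQs and monadic Datalog are examples. Throughout, rewritings must be correct on all instances over the predicates of the rules and the query, as in the definition of fus. We prove the following results, summarized in Table 1.

1. UCRPQ answering is decidable whenever a rewriting exists in a fixed certified language (Theorem 7). No restriction is placed on the form of the rules. One such language covers CQs under fus rulesets, UCRPQs under linear and guarded rules, and Example 1.
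2. The rewriting cannot in general be computed, even if it is known to be a single one-way regular path query (Theorem 10).
3. Decidability is lost for linear context-free path queries, a small fragment of Datalog (Theorem 11). It is also lost for monadic second-order logic (MSO), a fragment of GSO (Theorem 15).

| A rewriting is promised in | Query answering | Computing the rewriting |
|---|---|---|
| UCQs | decidable | possible |
| UCRPQs, or monadic Datalog | **decidable** | **impossible** |
| linear context-free path queries | **undecidable** | **impossible** |
| MSO | **undecidable** | **impossible** |

*Table 1. What the existence of a rewriting provides. The first row is classical for CQs; bold entries are proved here.*

We do not settle the case in which a rewriting is definable both in Datalog and in GSO, but not within a fixed certified language.

**Paper organization.** Section 2 fixes notation. Section 3 presents the algorithm and its scope. Section 4 proves uncomputability, and Sections 5 and 6 prove the two undecidability results. Sections 7 and 8 discuss related work and open questions.

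## 2 Preliminaries

### 2.1 Existential Rule Knowledge Bases

Vocabularies are finite and predicates have positive arity. An *instance* is a finite non-empty set of ground atoms, viewed as a structure whose domain is the set of its constants. Rules and queries contain no constants, and we make no unique name assumption.

A *disjunctive existential rule* has the form
$$B(\mathbf x,\mathbf y)\ \to\ \exists\mathbf z_1H_1(\mathbf x,\mathbf z_1)\vee\dots\vee\exists\mathbf z_mH_m(\mathbf x,\mathbf z_m),$$
where $m\ge1$, and $B$ and the $H_i$ are non-empty conjunctions of atoms. It is an *existential rule* if $m=1$. An existential rule is *guarded* if one body atom contains all body variables, and *linear* if its body is one atom. Rulesets are finite.

A *trigger* on an instance $I$ is a pair $(\rho,\pi)$, where $\pi$ is a homomorphism from the body of $\rho$ to $I$. We write $I+\pi(H_i)$ for the result of adding $\pi(H_i)$ to $I$, with fresh constants, called *nulls*, in place of $\mathbf z_i$.

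For existential rules, applying every trigger once, in a fair order, produces the *chase*. It is a model of the instance and the rules, and it maps homomorphically into every such model.

### 2.2 Queries

A *query* $Q$ assigns to each instance $I$ a set $Q(I)$ of tuples of constants of $I$, invariantly under isomorphism. We write $Q\subseteq Q'$ if $Q(I)\subseteq Q'(I)$ for all $I$.

A *path atom* $L(x,y)$ is given by a regular language $L$ over the binary predicates and their inverses. It holds if some path from $x$ to $y$ has its label in $L$. A *CRPQ* is an existentially quantified conjunction of standard atoms and path atoms, possibly with answer variables. A *UCRPQ* is a finite union of CRPQs.

Datalog has neither negation nor inequality, so Datalog queries are preserved under homomorphisms. A Datalog program is *frontier-guarded* if, in each rule, some body atom over an input predicate contains all head variables. MSO extends first-order logic by quantification over sets of elements. GSO also quantifies over sets of atoms of the instance.

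**Definition 2 (Certified language).** A *certified language* is a recursively enumerable set of pairs $(\Pi,\varphi)$, where $\Pi$ is a Datalog query and $\varphi$ is a GSO formula defining the same query.

Let $\mathcal L_0$ be the closure of equality and of the frontier-guarded Datalog queries under conjunction, disjunction, existential quantification, and transitive closure of binary queries. Frontier-guarded programs translate into GSO, because every relation they derive is described by sets of input atoms. Datalog and GSO are both effectively closed under the four operations. Hence $\mathcal L_0$ is certified. It includes UCRPQs, monadic Datalog, and the regular queries of Reutter et al. (2017). Another certified language consists of all pairs whose equivalence is provable in Peano arithmetic.

We use the following result.

**Theorem 3 (Courcelle, 1991).** *Given a Datalog query $\Pi$ and a GSO formula $\varphi$ that is preserved under homomorphisms, it is decidable whether $\Pi\subseteq\varphi$.*

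Indeed, the containment holds if and only if every unfolding of $\Pi$, read as an instance, satisfies $\varphi$. The unfoldings form a context-free set of hypergraphs, on which the validity of GSO formulas is decidable.

### 2.3 Query Answering Problem

For a ruleset $\mathcal R$ and a UCRPQ $q$, let $\mathsf{cert}_{\mathcal R,q}(I)$ be the set of *certain answers*, that is, the tuples $\mathbf a$ of constants of $I$ with $I,\mathcal R\models q(\mathbf a)$. A *rewriting* of $(\mathcal R,q)$ is a query that equals $\mathsf{cert}_{\mathcal R,q}$ on all instances over the predicates of $\mathcal R$ and $q$.

We study the following promise problem for a query language $\mathcal L$. The input is $(\mathcal R,q,I,\mathbf a)$, the promise is that $(\mathcal R,q)$ has a rewriting in $\mathcal L$, and the question is whether $\mathbf a\in\mathsf{cert}_{\mathcal R,q}(I)$. The problem is *decidable* if one algorithm halts with the correct answer on all inputs that satisfy the promise.

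The use of the full vocabulary is essential. Any Boolean entailment problem can be hidden behind a fresh predicate $\mathsf{start}$, using a rule that creates the instance. On instances over $\mathsf{start}$ alone, a trivial rewriting then always exists.

## 3 CRPQ Answering with Certified Rewritings: Decidability

Certain answers are recursively enumerable, so the task is to recognize the other tuples. For this we only need a query that *contains* the certain answers and excludes the given tuple. We show that such a containment can be established one rule application at a time.

### 3.1 Barriers

Let $Q$ be a query and $\rho$ a rule with disjuncts $H_1,\dots,H_m$. We define the query $Q^\rho$ as follows: a tuple $\mathbf a$ of constants of $I$ belongs to $Q^\rho(I)$ if there is a trigger $(\rho,\pi)$ on $I$ such that $\mathbf a\in Q(I+\pi(H_i))$ for every $i$.

**Definition 4 (Barrier).** A query $Q$ is a *barrier* for $(\mathcal R,q)$ if $q\subseteq Q$ and $Q^\rho\subseteq Q$ for every $\rho\in\mathcal R$.

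**Proposition 5.** *The query $\mathsf{cert}_{\mathcal R,q}$ is a barrier for $(\mathcal R,q)$, and it is contained in every barrier.*

*Proof.* Since $q$ is preserved under homomorphisms, $q\subseteq\mathsf{cert}_{\mathcal R,q}$. Suppose that $\mathbf a$ is a certain answer on every $I+\pi(H_i)$, and consider a model of $I$ and $\mathcal R$. It satisfies some disjunct $H_i$ of the trigger. Interpreting the nulls by the witnesses makes it a model of $I+\pi(H_i)$, so it satisfies $q(\mathbf a)$. Thus $\mathsf{cert}_{\mathcal R,q}$ is a barrier.

Now let $Q$ be a barrier and let $\mathbf a\notin Q(I)$ be a tuple of constants of $I$. We build instances $I=I_0\subseteq I_1\subseteq\cdots$ with $\mathbf a\notin Q(I_n)$, treating all triggers in a fair order. Let $(\rho,\pi)$ be the next trigger on $I_n$. As $Q^\rho\subseteq Q$, we have $\mathbf a\notin Q^\rho(I_n)$. Hence $\mathbf a\notin Q(I_n+\pi(H_i))$ for some $i$, and we take this instance as $I_{n+1}$.

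By fairness, $\bigcup_nI_n$ is a model of $I$ and $\mathcal R$. A match of $q(\mathbf a)$ in it would use finitely many atoms and so lie in some $I_n$, contradicting $q\subseteq Q$. Therefore $\mathbf a$ is not a certain answer. ∎

**Example 1 (continued).** The query $Q$ is a barrier. The null created by $\rho_1$ has no mentor and occurs in no message, so no match of $Q$ uses it. The null created by $\rho_2$ has one sender and one recipient, both users. A match that uses it thus has $x=x'$, and this user already lay on a mentor cycle. Hence $\mathsf{cert}_{\mathcal R,q}\subseteq Q$. Conversely, applying $\rho_2$ to a user on a cycle produces a match of $q$. So $Q$ is a rewriting.

### 3.2 The Algorithm

The Datalog side of a certified query lets us compute $Q^\rho$, and the GSO side lets us compare it with $Q$.

**Lemma 6.** *Given a Datalog query $Q$ and a disjunctive existential rule $\rho$, one can compute a Datalog query that defines $Q^\rho$.*

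*Proof.* Let $B(\mathbf v)$ be the body of $\rho$, where $\mathbf v$ lists all its variables. We assume that $\rho$ shares no variable with the program of $Q$. For each disjunct $H_i$, we simulate that program on $I+\pi(H_i)$, carrying $\pi(\mathbf v)$ as a parameter and recording nulls in predicate names.

Consider an atom $\alpha=p(t_1,\dots,t_n)$, some of whose arguments may belong to $\mathbf z_i$. Let $\tau$ record which positions hold which variables of $\mathbf z_i$, and let $\mathbf t$ list the other arguments. We put $[\alpha]_i=p_{i,\tau}(\mathbf v,\mathbf t)$, where $p_{i,\tau}$ is a new predicate. The new program contains the following rules for each $i$.

- For each input predicate $p$, the rule $B(\mathbf v)\wedge p(\mathbf w)\to[p(\mathbf w)]_i$, with $\mathbf w$ fresh.
- For each atom $\alpha$ of $H_i$, the rule $B(\mathbf v)\to[\alpha]_i$.
- For each rule $\alpha_1\wedge\dots\wedge\alpha_k\to\alpha$ of $Q$, and each substitution $\sigma$ that sends some of its variables into $\mathbf z_i$ and fixes the others, the rule $B(\mathbf v)\wedge[\sigma\alpha_1]_i\wedge\dots\wedge[\sigma\alpha_k]_i\to[\sigma\alpha]_i$.

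Fix a trigger $(\rho,\pi)$. The first two kinds of rules encode $I+\pi(H_i)$ with parameter $\pi(\mathbf v)$. With this parameter, the ground instances of the third kind correspond exactly to the ground instances of the rules of $Q$ over $I+\pi(H_i)$. By induction on derivations, the new program derives the encoding of an atom if and only if $Q$ derives that atom on $I+\pi(H_i)$.

Let $g$ be the answer predicate of $Q$. The rule $\bigwedge_i[g(\mathbf u)]_i\to g'(\mathbf u)$, with $\mathbf u$ fresh, then defines $Q^\rho$. ∎

**Theorem 7.** *Let $\mathcal L$ be a certified language. There is an algorithm that takes a set $\mathcal R$ of disjunctive existential rules, a UCRPQ $q$, an instance $I$ and a tuple $\mathbf a$, and that has the following properties.*

1. *It accepts if and only if $\mathbf a\in\mathsf{cert}_{\mathcal R,q}(I)$.*
2. *It rejects if and only if some barrier $Q$ for $(\mathcal R,q)$ in $\mathcal L$ satisfies $\mathbf a\notin Q(I)$.*

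*In particular, UCRPQ answering is decidable under the promise that $(\mathcal R,q)$ has a rewriting in $\mathcal L$.*

*Proof.* The algorithm interleaves two searches.

The query $q$ is equivalent to a recursively enumerable disjunction of CQs with equality, obtained by choosing a word for each path atom. By compactness, $q(\mathbf a)$ is entailed if and only if a finite part of this disjunction is entailed. The first search enumerates first-order proofs and accepts when it finds a proof of such a finite part.

The second search enumerates the pairs $(\Pi,\varphi)\in\mathcal L$ of the right vocabulary and arity. For each, it tests whether
$$\mathbf a\notin\Pi(I),\qquad q\subseteq\varphi,\qquad \Pi^\rho\subseteq\varphi\ \text{ for all }\rho\in\mathcal R.$$
It rejects if all tests succeed. The formula $\varphi$ is preserved under homomorphisms because it is equivalent to $\Pi$. The query $q$ translates into Datalog, and so does $\Pi^\rho$ by Lemma 6. The tests are therefore effective by Theorem 3. They succeed exactly when the pair defines a barrier that excludes $\mathbf a$.

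By Proposition 5, the two searches cannot both succeed, which gives (1) and (2). By the same proposition, a rewriting is a barrier. If $\mathcal L$ contains one, the second search succeeds whenever $\mathbf a$ is not a certain answer. ∎

### 3.3 Scope of the Criterion

With $\mathcal L=\mathcal L_0$, Theorem 7 covers CQs under every fus ruleset. It also covers the classes of Baget et al. (2026). The next proof follows their method of cutting paths at constants.

**Proposition 8.** *If $\mathcal R$ is a set of guarded existential rules with atomic heads and $q$ is a UCRPQ, then $(\mathcal R,q)$ has a rewriting in $\mathcal L_0$.*

*Proof.* Up to renaming, there are finitely many sets of atoms $\tau(\mathbf x)$ in which one atom contains all variables. The certain answers to each such $\tau(\mathbf x)$ are defined by a frontier-guarded Datalog query $C_\tau(\mathbf x)$ (Bárány et al., 2013).

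For each $\tau$ and each $\mathbf a\in C_\tau(I)$, take a copy of the chase of $\tau$, with $\mathbf x$ replaced by $\mathbf a$ and with its own nulls. Let $U(I)$ be the union of these copies. It maps into every model of $I$ and $\mathcal R$. Conversely, every finite part of the chase of $I$ maps into the union, over $\alpha\in I$, of the chases of the entailed atoms on the constants of $\alpha$ (Baget et al., 2026, Section 6). That union is contained in $U(I)$. Hence the certain answers are the answers to $q$ in $U(I)$.

For states $s,s'$ of an automaton of $q$, let $P_{s,s'}(a,b)$ say that some path in $U(I)$ from the constant $a$ to the constant $b$ leads from $s$ to $s'$. Between consecutive constants, a path stays in one copy and lifts to the chase of the corresponding $\tau$. So $P_{s,s'}$ is a regular path expression over binary projections of the queries $C_\tau$, and it belongs to $\mathcal L_0$.

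Consider a match of a disjunct of $q$ in $U(I)$. For each standard atom, and each variable sent to a null, record an atom $C_\tau(\mathbf a)$ naming a copy that contains its image. For each path that visits a constant, record the atom $P_{s,s'}(a,b)$ for its portion between the first and last constants. All remaining portions of paths lie in recorded copies.

Turn the constants into variables, keeping track of the answer tuple. This gives a query $\psi\in\mathcal L_0$ whose number of conjuncts is bounded in terms of $q$. If $\psi$ holds in an instance $J$, then $U(J)$ contains images of the recorded copies and suitable connecting paths, so $q$ holds in $U(J)$. Only finitely many queries $\psi$ arise, and their union is a rewriting. ∎

**Example 1 (continued).** The criterion also applies where countermodels of finite clique-width do not exist. Take a model of $\{\mathsf{user}(a)\}$, $\rho_1$ and $\rho_2$ in which $q$ fails. It contains users $x_0,x_1,\dots$ with $\mathsf{mentor}(x_i,x_{i+1})$, and messages $m_{ij}$ from $x_i$ to $x_j$. Since $q$ fails, $\mathsf{from}(m_{ij},x_k)$ holds only for $k=i$, and $\mathsf{to}(m_{ij},x_k)$ only for $k=j$.

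By selecting sets of users and messages, one fixed MSO transduction obtains every finite bipartite graph from the finite substructures of this model. Such transductions preserve bounded clique-width (Courcelle and Engelfriet, 2012), so the model has infinite clique-width.

## 4 Regular Rewritings: Uncomputability

The algorithm of Theorem 7 never learns whether the barrier it has found is a rewriting. For UCQs this can be repaired, since one can search for proofs that each of the finitely many disjuncts entails $q$. We now show that no repair exists for path queries.

We use the correspondence between path constraints and word rewriting (Grahne and Thomo, 2003). Let $W$ be a finite set of rewrite rules $u\Rightarrow v$, with $u$ and $v$ non-empty words. We treat letters as binary predicates. For each $u\Rightarrow v$ in $W$, the ruleset $\mathcal R_W$ contains the existential rule stating that if there is a $v$-path from $x$ to $y$, then there is a $u$-path from $x$ to $y$. For a language $L$ without inverse letters, let
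$$Q_L=\exists x,y\ \ \mathsf{src}(x)\wedge L(x,y)\wedge\mathsf{tgt}(y).$$
If $L$ is a single word, this is a CQ. If $L$ is regular, it is both a CRPQ and a monadic Datalog query.

**Lemma 9.** *Let $w_0$ be a non-empty word and $L=\{w\mid w_0\Rightarrow^*w\}$. Then $Q_L$ is a rewriting of $(\mathcal R_W,Q_{\{w_0\}})$.*

*Proof.* If $w'\Rightarrow w$, then in any model of $\mathcal R_W$, the ends of a $w$-path are also joined by a $w'$-path. By induction, $Q_L$ is contained in the certain answers.

For the converse, by Proposition 5 it suffices to show that $Q_L$ is a barrier. Clearly $w_0\in L$. Suppose that a trigger adds a $u$-path alongside a $v$-path, and that $Q_L$ then holds. The witnessing path begins and ends at old constants. Each new null has one incoming and one outgoing edge, so the witness uses the new path only in complete traversals. Replace each traversal by the $v$-path. The result is a path in the old instance, and its label is in $L$ because $L$ is closed under $\Rightarrow$. ∎

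A *counter machine* has finitely many states, counters $1,\dots,d$ over $\mathbb N$, and instructions that change the state while incrementing, decrementing or zero-testing a counter. It starts in a state $s_0$ with all counters zero. In a *lossy* machine, counters may also decrease at any moment. It is undecidable whether a lossy counter machine has finitely many reachable configurations (Mayr, 2003).

**Theorem 10.** *Consider the pairs $(\mathcal R,q)$, with $\mathcal R$ a set of existential rules over binary predicates and $q$ a Boolean CQ, that have a rewriting $Q_L$ with $L$ regular. No algorithm computes a GSO rewriting for every such pair. Moreover, no computable function of the pair bounds the size of its smallest UCRPQ rewriting.*

*Proof.* Given a lossy machine, encode a configuration $(s,n_1,\dots,n_d)$ by the word
$$\#_0\,a^{n_1}\,\#_1\cdots a^{n_d}\,\#_d$$
with the letter $s$ inserted at any position. Let $w_0=s_0\#_0\#_1\cdots\#_d$. The system $W$ has the following rules.

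- Movement: $s\,x\Rightarrow x\,s$ and $x\,s\Rightarrow s\,x$, for each state $s$ and each $x\in\{a,\#_0,\dots,\#_d\}$.
- Loss: $s\,a\Rightarrow s$.
- An increment of counter $j$, from $s$ to $s'$: $s\,\#_j\Rightarrow s'a\,\#_j$.
- A decrement: $s\,a\,\#_j\Rightarrow s'\#_j$.
- A zero test: $\#_{j-1}\,s\,\#_j\Rightarrow\#_{j-1}\,s'\#_j$.

The language $L$ of descendants of $w_0$ consists exactly of the encodings of reachable configurations. For each state, the reachable counter vectors form a downward closed set. Its complement has finitely many minimal elements by Dickson's lemma. Hence, for some $K$, reachability depends only on the state and the values $\min(n_j,K)$. It follows that $L$ is regular. By Lemma 9, the pair $(\mathcal R_W,Q_{\{w_0\}})$ is of the required kind.

For a word $w$, let $I_w$ be the simple path labelled $w$, with its ends marked by $\mathsf{src}$ and $\mathsf{tgt}$. Any rewriting holds in $I_w$ if and only if $w\in L$. On these instances GSO reduces to MSO, so Büchi's theorem turns a GSO rewriting into an automaton for $L$. Computing a rewriting would thus decide whether $L$ is finite, contradicting Mayr's theorem.

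Finally, a computable size bound would give finitely many candidate UCRPQs, at least one of them correct. Each defines an effectively regular set of words $w$, through its value on $I_w$. Membership in $L$ is decidable by Theorem 7. Enumerate all words, discard each candidate that errs on one of them, and stop once all remaining candidates define the same language. This procedure terminates and yields an automaton for $L$, giving the same contradiction. ∎

## 5 Query Answering with Context-Free Rewritings: Undecidability

We now drop the GSO side of Definition 2. Recall that a context-free grammar is *linear* if each right-hand side contains at most one nonterminal. For a linear language $L$, the query $Q_L$ is expressible in linear Datalog.

**Theorem 11.** *Boolean CQ entailment under existential rules over binary predicates is undecidable, even under the promise that there is a rewriting $Q_L$ with $L$ a linear context-free language.*

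*Proof.* We reduce from Post's correspondence problem. Let $(u_i,v_i)_i$ be pairs of non-empty words over an alphabet $\Gamma$, and write $\overline w$ for the reversal of $w$. Consider the following linear grammar, where $c$ and $d$ range over $\Gamma$:
$$\begin{aligned}
S&\Rightarrow P\mid D, &\quad P&\Rightarrow u_iP\overline{v_i}\mid u_i\#\overline{v_i},\\
D&\Rightarrow cDd\mid cE\mid Fd, & D&\Rightarrow cTd\quad\text{for }c\ne d,\\
E&\Rightarrow cE\mid\#, & F&\Rightarrow Fd\mid\#,\\
T&\Rightarrow cT\mid Td\mid\#.
\end{aligned}$$
The nonterminal $T$ generates $\Gamma^*\#\Gamma^*$. The nonterminal $D$ generates the words $p\#\overline r$ with $p\neq r$. The nonterminal $P$ generates the words $p\#\overline r$ with $p=u_{i_1}\cdots u_{i_n}$ and $r=v_{i_1}\cdots v_{i_n}$, where $n\ge1$.

Let $W$ consist of these productions together with
$$c\,\#\,c\Rightarrow\#\quad(c\in\Gamma),\qquad\qquad{\vdash}\,\#\,{\dashv}\ \Rightarrow\ {\vdash}\,T\,{\dashv}.$$
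Let $L$ be the set of descendants of $w_0={\vdash}S{\dashv}$. Write $\mathit{SF}(X)$ for the set of sentential forms of a nonterminal $X$, including terminal words. This is a linear language, and $\#$ occurs only in its terminal words.

Suppose that the correspondence problem has no solution. Then the terminal words of $\mathit{SF}(S)$ are exactly the words $p\#\overline r$ with $p\ne r$. This set does not contain $\#$. It is closed under $c\#c\Rightarrow\#$, since deleting a common last letter preserves inequality. Hence $L={\vdash}\,\mathit{SF}(S)\,{\dashv}$.

Suppose that there is a solution. Then some word ${\vdash}p\#\overline p{\dashv}$ is in $L$, and so are ${\vdash}\#{\dashv}$ and ${\vdash}T{\dashv}$. The set ${\vdash}\,(\mathit{SF}(S)\cup\mathit{SF}(T))\,{\dashv}$ is therefore contained in $L$. It is closed under $W$, so it equals $L$.

In both cases $L$ is linear, and $Q_L$ is a rewriting of $(\mathcal R_W,Q_{\{w_0\}})$ by Lemma 9. The query is entailed on $I_{\vdash\#\dashv}$ if and only if there is a solution. ∎

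## 6 Query Answering with MSO Rewritings: Undecidability

We finally drop the Datalog side. The difficulty is that an instance may describe an arbitrary configuration of a simulated machine, and MSO cannot tell whether the machine halts from there.

We therefore make every step consume an element of a *schedule*, which fixes in advance when each increment will be undone. Schedules are generated backwards in time. A computation that starts inside the instance can then only use a schedule that lies inside the instance, and MSO can check it.

### 6.1 The Ruleset

Let $M$ be a two-counter machine without losses, with initial state $s_0$ and halting state $s_h$. Whether $M$ reaches $s_h$ is undecidable (Minsky, 1967). For each state $s$, an atom $s(e,c,d)$ says that at time $e$ the machine is in state $s$, with its counters represented by the terms $c$ and $d$.

The ruleset $\mathcal R_M$ generates schedules and starts computations:

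1. $\mathsf{time}(e')\wedge\mathsf{time}(a)\to\exists e\ \mathsf{time}(e)\wedge\mathsf{next}(e,e')\wedge\mathsf{due}(e,a)$
2. $\mathsf{time}(e)\to\exists c\ \mathsf{zero}(c)\wedge s_0(e,c,c)$

For an increment, a decrement or a zero test of the first counter, leading from $s$ to $s'$, it contains the respective rule below. The second counter is treated symmetrically.

3. $s(e,c,d)\wedge\mathsf{next}(e,e')\wedge\mathsf{due}(e,a)\to\exists c'\ \mathsf{pred}(c',c)\wedge\mathsf{due}(c',a)\wedge s'(e',c',d)$
4. $s(e,c,d)\wedge\mathsf{next}(e,e')\wedge\mathsf{due}(c,e)\wedge\mathsf{pred}(c,c')\to s'(e',c',d)$
5. $s(e,c,d)\wedge\mathsf{next}(e,e')\wedge\mathsf{zero}(c)\to s'(e',c,d)$

The remaining rules report halting, cyclic time and conflicting due times:

6. $s_h(e,c,d)\to\mathsf{goal}(e)$
7. $\mathsf{next}(x,y)\to\mathsf{later}(x,y)$, and $\mathsf{later}(x,y)\wedge\mathsf{next}(y,z)\to\mathsf{later}(x,z)$
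8. $\mathsf{later}(x,x)\to\mathsf{goal}(x)$
9. $\mathsf{due}(x,y)\wedge\mathsf{due}(x,z)\wedge\mathsf{later}(y,z)\to\mathsf{goal}(x)$

The query is $q=\exists x\,\mathsf{goal}(x)$. In the rest of this section, *constant* means a constant of the initial instance $I$. Inspecting the rule heads gives the following property.

> (∗) Each $\mathsf{next}$, $\mathsf{due}$, $\mathsf{pred}$ or $\mathsf{zero}$ atom added by the chase has as first argument a null created in the same step. Hence no constant becomes the first argument of such a new atom. A null is the first argument of at most one atom for each of these predicates, and the second argument, if any, is older than that null.

### 6.2 Construction of the Rewriting

Call $I$ *defective* if it contains a $\mathsf{goal}$ atom, or if its closure under (7) satisfies the body of (8) or (9). In that closure, $\mathsf{later}$ is the relation $(\mathsf{later}+\mathsf{next})\cdot\mathsf{next}^*$ of $I$. So an MSO sentence $\delta$ defines the defective instances.

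A *computation* is a sequence of state atoms in the chase, each produced from the previous one by (3), (4) or (5), and ending in an $s_h$-atom. It is *fresh* if its first atom is produced by (2), and *internal* if its first atom belongs to $I$.

**Lemma 12.** *We have $I,\mathcal R_M\models q$ if and only if $I$ is defective or the chase contains a fresh or an internal computation.*

*Proof.* Each of these conditions clearly yields a $\mathsf{goal}$ atom. For the converse, (∗) shows that a $\mathsf{later}$ atom whose first argument is a constant belongs to the closure of $I$ under (7). If its first argument is a null, its second argument is strictly older. Hence (8) applies only if $I$ is defective.

If (9) applies with $x$ a constant, its whole body lies in that closure, and $I$ is defective. If it applies with $x$ a null, then $y=z$, so (8) applies too. For a non-defective instance, the only remaining source of a $\mathsf{goal}$ atom is (6). Tracing its $s_h$-atom backwards gives a fresh or an internal computation. ∎

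**Lemma 13.** *The chase contains a fresh computation if and only if $M$ reaches $s_h$ and $I$ contains a $\mathsf{time}$ atom.*

*Proof.* Without a $\mathsf{time}$ atom in $I$, neither (1) nor (2) ever applies. In a fresh computation, each counter is a chain of nulls linked by $\mathsf{pred}$ and ending in the null created by (2). By (∗), only this last null satisfies $\mathsf{zero}$, and it has no outgoing $\mathsf{pred}$ atom. The lengths of the chains therefore describe a run of $M$.

Conversely, take a run that reaches $s_h$ by steps $0,\dots,n-1$, and let $\mathsf{time}(e_n)\in I$. Pair each decrement with the most recent unpaired increment of the same counter. For $t=n-1,\dots,0$, rule (1) creates a null $e_t$ with $\mathsf{next}(e_t,e_{t+1})$ and $\mathsf{due}(e_t,e_{t'})$. Here $t'>t$ is the paired decrement if step $t$ is a paired increment, and $t'=n$ otherwise. Applying (2) to $e_0$, and then (3)–(5) along the run, gives a fresh computation. ∎

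**Lemma 14.** *There is an MSO sentence $\iota$ that holds in a non-defective instance if and only if its chase contains an internal computation.*

*Proof.* Let $I$ be non-defective. Then $\mathsf{next}$ is acyclic in $I$. Moreover, if a set $X$ of constants is linearly ordered by $\mathsf{next}^+$, then each constant has at most one $\mathsf{due}$-successor in $X$, because the body of (9) is not satisfied.

The sentence $\iota$ asserts the existence of the following objects:

- a state atom $s(e_0,c_1,c_2)\in I$;
- a set $X$, with a labelling of all its points but the last by instructions of $M$;
- for each counter $j\in\{1,2\}$, two sets $P_j,Y_j$ and a constant $b_j$.

They must satisfy four conditions, the last three for each $j$.

**(a)** The set $X$ is linearly ordered by $\mathsf{next}^+$ and begins with $e_0$. Consecutive points are joined by $\mathsf{next}$. The labels form a sequence of instructions leading from $s$ to $s_h$, and each point labelled by an increment has a $\mathsf{due}$-successor in $I$.

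**(b)** Each member of $P_j$ is a point labelled by an increment of $j$. It has a $\mathsf{due}$-successor in $X$, its *partner*, which is a later decrement of $j$. Distinct members have distinct partners. Every increment of $j$ strictly between a member and its partner belongs to $P_j$, and its own partner also lies strictly between them.

**(c)** Call a decrement of $j$ *deep* if it is not a partner. Whenever an increment of $j$ precedes a deep decrement or a zero test of $j$, it belongs to $P_j$ and its partner precedes that point too.

**(d)** For each deep decrement $e$ of $j$, exactly one $y\in Y_j$ satisfies $\mathsf{due}(y,e)$. For $e\in X$, let $\beta_j(e)$ be this element for the first deep decrement of $j$ at or after $e$, or $b_j$ if there is none. Then:

- $\beta_j(e_0)=c_j$;
- $\mathsf{pred}(\beta_j(e),\beta_j(e'))$ holds for each deep decrement $e$ of $j$, where $e'$ is the next point of $X$;
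- $\mathsf{zero}(\beta_j(e))$ holds for each zero test $e$ of $j$.

The labelling is described by finitely many sets. The order, the partner relation and the functions $\beta_j$ are definable from the chosen objects. Hence $\iota$ is an MSO sentence.

Suppose that an internal computation exists. By (∗), its times are constants that form a $\mathsf{next}$-path in $I$. Let $X$ be this path, labelled by the instructions used. At each time, counter $j$ is a stack of nulls resting on a constant, its *bottom*. An increment pushes a null. A decrement either pops the top null, or finds the stack empty and moves the bottom along $\mathsf{pred}$. In both cases the term that is left behind must be due at the current time. A zero test requires an empty stack.

Let $P_j$ contain the increments whose nulls are popped, let $Y_j$ contain the bottoms that are left behind, and let $b_j$ be the final bottom. A null has the due time chosen at its increment, so the partner of that increment is the time at which the null is popped. Conditions (a)–(c) follow from the stack discipline. Each member of $Y_j$ is due at the time it is left behind, and at no other point of $X$. This gives the uniqueness in (d) and shows that $\beta_j(e)$ is the bottom at time $e$. The rest of (d) follows.

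Conversely, suppose that $\iota$ holds. We apply the rules along $X$. At an increment in $P_j$ we choose its partner as the value of $a$ in (3), and at other increments we choose any $\mathsf{due}$-successor. We maintain the following invariant at each point $e$: the bottom of counter $j$ is $\beta_j(e)$, and its stack holds, in order, the nulls of those earlier increments of $j$ that have no partner before $e$.

An increment is possible by (a). At a partner, (b) ensures that the corresponding null is on top, and it is due at that time. At a deep decrement or a zero test, the stack is empty by (c), and (d) supplies the atoms that the rule needs. Each step preserves the invariant, so we obtain an internal computation. ∎

**Theorem 15.** *Entailment of the query $\exists x\,\mathsf{goal}(x)$ from the instance $\{\mathsf{time}(a)\}$ under existential rules is undecidable, even under the promise that there is an MSO rewriting.*

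*Proof.* By Lemmas 12–14, the pair $(\mathcal R_M,q)$ has the rewriting $\delta\vee\iota\vee\exists x\,\mathsf{time}(x)$ if $M$ reaches $s_h$, and the rewriting $\delta\vee\iota$ otherwise. So the promise holds for every $M$. The instance $\{\mathsf{time}(a)\}$ satisfies neither $\delta$ nor $\iota$. It therefore entails $q$ if and only if $M$ reaches $s_h$. ∎

## 7 Related Work

For path queries under existential rules, the positive results known to us concern syntactic classes or rest on width bounds. The former include linear and guarded rules (Baget et al., 2026), and sticky rules with single path atoms (Ostropolski-Nalewaja and Rudolph, 2024). The latter use universal models or countermodels of finite width (Feller et al., 2023, 2025). To our knowledge, Theorem 7 is the first general rewriting-based criterion for these queries. Unlike the results of Baget et al. (2026), it provides no complexity bound.

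The closest earlier result is that of Carral et al. (2024), who showed that the existence of a Datalog rewriting does not give decidability. Theorem 11 locates this failure at linear context-free path queries. A first-order rewriting can always be replaced by a UCQ (Rossman, 2008), and so does give decidability. Theorem 15 shows that this guarantee does not extend to MSO.

The idea of enumerating inductive invariants is not ours. Pachl (1987) used it for channel systems with recognizable reachability sets, and Leroux (2010) for vector addition systems. Barriers are the complements of such invariants for the chase. Languages that lie in both Datalog and MSO, and their containment problem, were studied by Rudolph and Krötzsch (2013). The intersection of Datalog with MSO and GSO was studied by Bodirsky et al. (2021).

On the negative side, Ullian (1967) showed that an automaton cannot be computed from a context-free grammar promised to generate a regular language. Theorem 10 is a result of the same kind, obtained from Mayr's theorem. The grammar in Theorem 11 adds many harmless words to make the overall language simple. Larroque and Manière (2026) use a related device, which they call flooding.

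## 8 Conclusion

The existence of a UCRPQ rewriting over the full vocabulary is enough to make UCRPQ answering decidable under arbitrary disjunctive existential rules, although the rewriting itself may be impossible to compute. The result extends to every certified language. It fails for linear context-free path queries and for MSO.

Two questions remain. First, is query answering decidable under the sole promise that the certain answers are definable both in Datalog and in GSO? By Theorem 7, the answer is positive if one certified language captures this intersection. Second, which further syntactic classes of rules guarantee certified rewritings, or at least enough barriers? A non-constructive proof of their existence now suffices to establish decidability.
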